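# Strong Nash equilibria and jointly controlled lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generic finite game every strong Nash equilibrium is pure. We study what happens when several action profiles may lead to the same outcome, and only the utilities of the outcomes are generic. Our first result is that, in every finite game form, each strong Nash equilibrium is then a jointly controlled lottery: no player can change the distribution of the outcome by switching among the actions she uses. Hence, for generic utilities, the equilibrium distributions belong to a finite set determined by the game form alone. For Nash equilibria even generic finiteness is known to fail. Next we ask how many outcomes such an equilibrium can randomize over when there are no chance moves. The answer is bounded by a function of the number $n$ of players, however many actions they have. The maximum is $2$ for two players, $4$ for three players, and $n^{(1-o(1))n}$ in general. The same values hold for super strong Nash equilibria.

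## 1. Introduction

A strategy profile is a strong Nash equilibrium [1] if no coalition has a deviation that benefits all of its members. This requirement leaves little room for randomization. Dubey [7] shows that strong Nash equilibria of generic finite games are pure. Braggion, Gatti, Lucchetti and Sandholm [4] show that coalitions of at most two players already force this conclusion. They also prove that, with two players, the payoff vectors in the support of a strong Nash equilibrium are collinear.

In these results "generic" means that each cell of the payoff table is perturbed separately. In a voting rule, a contest or a game tree, however, many cells represent the same outcome, and no change of preferences separates them. Matching pennies has two outcomes, and its mixed equilibrium stays strong when their utilities are perturbed.

A less obvious case is suggested by the following three-player game of [4], in which player 3 chooses the matrix:

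$$
\begin{pmatrix}(2,0,0)&(0,2,0)\\(0,0,2)&(0,0,0)\end{pmatrix},\qquad
\begin{pmatrix}(0,0,0)&(0,0,2)\\(0,2,0)&(2,0,0)\end{pmatrix}.\tag{1}
$$

Uniform play is a strong Nash equilibrium, although it yields $(0,0,0)$ with probability $1/4$. The eight cells contain only four payoff vectors, so (1) can be read as a game with four outcomes. This leads to our questions. Which mixed strong Nash equilibria exist when the utilities of the *outcomes* are generic? How many outcomes can they randomize over? To our knowledge, neither question has been studied.

We show that all these equilibria are jointly controlled lotteries, a device due to Aumann, Maschler and Stearns [2]. In an ordinary mixed equilibrium a player is indifferent among different lotteries. In a strong one, generically, all the actions in her support give her the same lottery. When every cell is a different outcome, this is Dubey's theorem for finite games.

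It follows that generically there are finitely many strong equilibrium lotteries, and that they do not move when the utilities are perturbed. For Nash equilibria, Kreps and Wilson [12] prove generic finiteness in extensive forms. It fails in general game forms, as shown by Govindan and McLennan [9] for three or more players and by Kukushkin, Litan and Marhuenda [13] for two.

We then study the largest number $f(n)$ of outcomes that can occur in a strong Nash equilibrium of a deterministic $n$-player game form with generic utilities. The collinearity theorem of [4] gives $f(2)=2$. Joint control alone gives no bound, since two players can control a lottery on $k$ outcomes by adding numbers modulo $k$. One might expect $f(n)\le n$. This would follow if the payoff vectors in the support always lay on a hyperplane, as was stated in [8], but (1) shows that they need not. We prove that $f(3)=4$, so that the game form of (1) is extremal, and that

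$$
\Big(\frac{cn}{\log^3 n}\Big)^{n}\le f(n)\le n(n-1)^{n-2}
$$

for an absolute constant $c>0$ and all large $n$.

Jointly controlled lotteries are studied without incentives by Kopp and Wiltshire-Gordon [11], who determine the probabilities they can generate. Incentives appear in the literature on fair coin tossing and sampling [6, 14], which designs protocols for prescribed preferences against coordinated adversaries. Here, as in [4], the members of a coalition randomize independently. Our construction for many players borrows two ideas from cryptography: the extraction of uniform symbols with a linear code [5], and the cut-and-choose method, in which a secret is either audited or used.

## 2. Preliminaries

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equalities and inequalities. We call a set *negligible* if it is contained in a semialgebraic set of measure zero. We use three standard facts; see [3, Chapter 2] for the first two and [10, Chapter 2] for the third.

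- **(F1)** A set defined by a first-order formula over the ordered field of real numbers is semialgebraic. The boundary of a semialgebraic set is negligible.
- **(F2)** A semialgebraic set is a finite union of connected smooth submanifolds.
- **(F3)** Let $Y$ be a manifold, and let $0$ be a regular value of a smooth map $\Phi:\mathbb R^k\times Y\to\mathbb R^l$. Then $0$ is a regular value of $\Phi(u,\cdot)$ for almost every $u$.

**Definition 2.1.** A *game form* consists of players $N=\{1,\dots,n\}$ with $n\ge 2$, finite action sets $A_1,\dots,A_n$, a finite set $\Omega$ of outcomes, and a map $g:A_1\times\dots\times A_n\to\Delta(\Omega)$. It is *deterministic* if every $g(a)$ is a single outcome. A *utility profile* is an element $u=(u_1,\dots,u_n)$ of $(\mathbb R^\Omega)^n$.

A profile $y$ of mixed strategies induces the lottery

$$
\pi(y)=\sum_a y_1(a_1)\cdots y_n(a_n)\,g(a),
$$

and gives player $i$ the payoff $u_i\cdot\pi(y)$. We write $S_i(y)$ for the support of $y_i$. For $S=(S_1,\dots,S_n)$, the profiles with supports exactly $S$ form a manifold $X_S$, which is a product of open simplices.

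**Definition 2.2.** A profile $x$ is a *strong Nash equilibrium* if there are no nonempty coalition $C$ and profile $y$, equal to $x$ outside $C$, such that $u_j\cdot\pi(y)>u_j\cdot\pi(x)$ for all $j\in C$. It is *super strong* if there are no such $C$ and $y$ with weak inequality for all $j\in C$ and strict inequality for some $j\in C$.

We denote by $E(u)$ the set of lotteries induced by strong Nash equilibria.

**Definition 2.3.** A profile $x$ is *jointly controlled* if $\pi(a,x_{-i})=\pi(x)$ for every player $i$ and every $a\in S_i(x)$.

This property does not involve the utilities, and it says nothing about actions outside the supports. For $x\in X_S$, it means that the differential of $\pi|_{X_S}$ vanishes at $x$.

## 3. Mixed strong Nash equilibria in game forms

### 3.1. Joint control

Suppose that a player is indifferent between two actions that give different lotteries. For generic utilities, some other player can break this indifference by changing her own probabilities. The following proof recruits such players one at a time, until they form a coalition with a profitable deviation.

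**Theorem 3.1.** *For every game form, and all utility profiles outside a negligible set, every strong Nash equilibrium is jointly controlled.*

**Proof.** Fix a support profile $S$, a player $i$ and actions $a,b\in S_i$. Put

$$
w(y)=\pi(a,y_{-i})-\pi(b,y_{-i}),\qquad Y=\{y\in X_S: w(y)\ne0\}.
$$

There are finitely many such choices. It is therefore enough to show that, for $u$ outside a negligible set, $Y$ contains no strong Nash equilibrium.

*Step 1. We define the exceptional set.* For nonempty $J\subseteq N$ let

$$
\Phi_J(u,y)=(u_j\cdot w(y))_{j\in J},\qquad y\in Y.
$$

Since $w(y)\neq0$, the derivative of $\Phi_J$ with respect to $u$ is onto. By (F3) and (F1), outside a negligible set of $u$, zero is a regular value of $\Phi_J(u,\cdot)$ for every $J$. Fix such a $u$, and suppose for contradiction that $x\in Y$ is a strong Nash equilibrium.

*Step 2. We obtain a matrix of full row rank.* Let $J=\{j: u_j\cdot w(x)=0\}$. By the indifference principle, $i\in J$. Let $h$ be the direction in which player $i$ moves probability from $b$ to $a$. Multilinearity gives

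$$
\pi(y+th)=\pi(y)+t\,w(y).\tag{2}
$$

Let $M(t)$ be the Jacobian matrix of $(u_j\cdot\pi)_{j\in J}$ on $X_S$ at the point $x+th$. Differentiating (2) gives $M(t)=M(0)+tM'$, where $M'$ is the Jacobian matrix of $\Phi_J(u,\cdot)$ at $x$. By Step 1, $M'$ has a nonzero minor of order $|J|$. The corresponding minor of $M(t)$ is then a nonzero polynomial in $t$. Thus the rows of $M(t)$ are independent over the field $\mathbb R(t)$.

The rows are indexed by $J$, and the columns are grouped by players. For $C\subseteq J$ and $D\subseteq N$, let $\rho(C,D)$ be the rank over $\mathbb R(t)$ of the submatrix formed by the rows in $C$ and the columns of the players in $D$. This is also its rank at all but finitely many real $t$. We have shown that $\rho(C,N)=|C|$.

*Step 3. We show that, if $i\in C\subseteq J$, then*

$$
\rho(C,C)<|C|,\qquad \rho(C,C\cup\{k\})<|C|\quad\text{for all }k\notin J.\tag{3}
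$$

Suppose that the second inequality fails. Choose a small $t$ such that $t\,u_k\cdot w(x)>0$ and the submatrix has rank $|C|$ at $t$. By (2), at $x+th$ player $k$ strictly gains and the members of $C$ receive their equilibrium payoffs. By the rank condition, an arbitrarily small further move of the players in $C\cup\{k\}$ makes every member of $C$ strictly gain. Player $k$ still gains by continuity. This contradicts the assumption that $x$ is strong. The same argument without $k$ proves the first inequality.

*Step 4. We reach a contradiction.* Choose $C$ maximal subject to $i\in C\subseteq J$ and $\rho(C,C)\ge|C|-1$. Such a set exists, because $\{i\}$ qualifies. By (3), $\rho(C,C)=|C|-1$. Since $\rho(C,N)=|C|$, some $k\notin C$ satisfies $\rho(C,C\cup\{k\})=|C|$. By (3), $k\in J$. But then $\rho(C\cup\{k\},C\cup\{k\})\ge|C|$, contrary to the maximality of $C$. ∎

### 3.2. Equilibrium lotteries

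**Corollary 3.1.** *For every game form there are a finite set $L\subseteq\Delta(\Omega)$ and an open set $\mathcal R$ of utility profiles, with negligible complement, such that:*

1. *for $u\in\mathcal R$, all strong Nash equilibria are jointly controlled, and $E(u)\subseteq L$;*
2. *the map $u\mapsto E(u)$ is locally constant on $\mathcal R$.*

**Proof.** Let $L$ be the set of lotteries induced by jointly controlled profiles. By (F2), the jointly controlled profiles in $X_S$ form a finite union of connected manifolds. On each of these the differential of $\pi$ vanishes, so $\pi$ is constant. Hence $L$ is finite.

To obtain $\mathcal R$, remove the closure of the exceptional set of Theorem 3.1 and the boundaries of the semialgebraic sets $\{u:p\in E(u)\}$, $p\in L$. The removed set is closed, and it is negligible by (F1). ∎

If $g$ has rational entries, then $L$ is a finite set definable with rational coefficients, so all its probabilities are algebraic numbers. For jointly controlled lotteries this was asserted by Yao and proved in [11].

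In game trees, Theorem 3.1 rules out any effective randomization by the players.

**Corollary 3.2.** *Consider a finite extensive form, possibly with chance moves. For all payoffs at the terminal nodes outside a negligible set, all pure profiles in the support of a strong Nash equilibrium induce the same distribution on terminal nodes.*

**Proof.** For each terminal node $\omega$ there are a number $c_\omega\ge0$ and sets $A_i^\omega$ of pure strategies such that $g(a)_\omega=c_\omega$ on $\prod_iA_i^\omega$, and $g(a)_\omega=0$ elsewhere. Let $x$ be jointly controlled. If $\pi(x)_\omega>0$, then $S_i(x)\subseteq A_i^\omega$ for all $i$, so $g(a)_\omega=c_\omega$ throughout the support. If $\pi(x)_\omega=0$, then $g(a)_\omega=0$ throughout the support. ∎

## 4. The number of outcomes

From now on all game forms are deterministic, so that all randomness comes from the players.

**Definition 4.1.** Let $f(n)$ be the supremum of the integers $k$ with the following property. For some deterministic $n$-player game form, and all $u$ in a set of positive measure, $E(u)$ contains a lottery that gives positive probability to at least $k$ outcomes.

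By (F1), "set of positive measure" can be replaced with "nonempty open set".

### 4.1. An upper bound

For a lottery $p$, let $K(p)$ be the closure of the set of vectors $s(\pi(y)-p)$, where $s\ge0$ and $y$ is any profile.

**Lemma 4.1.** *If $u\in\mathcal R$, $p\in E(u)$ and $0\ne w\in K(p)$, then $u_j\cdot w<0$ for some $j$.*

**Proof.** Suppose not, and put $u_j'=u_j+\varepsilon w$ with $\varepsilon>0$. The open cone $\{v:u_j'\cdot v>0\text{ for all }j\}$ contains $w$, and hence contains some $\pi(y)-p$. Thus $p\notin E(u')$. For small $\varepsilon$ this contradicts Corollary 3.1. ∎

**Theorem 4.1.** *We have $f(n)\le n(n-1)^{n-2}$ for all $n\geq 2$. Moreover, $f(3)\le4$.*

**Proof.** Let $u\in\mathcal R$, let $x$ be a strong Nash equilibrium, and let $p=\pi(x)$. For any profile $y$ with $\pi(y)=p$, put

$$
W_i(y)=\operatorname{span}\{\pi(a,y_{-i})-\pi(b,y_{-i}):a,b\in S_i(y)\},\qquad W(y)=\sum_iW_i(y).
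$$

*Step 1. We bound the dimensions of these spaces.* Every element of $W(y)$ is the derivative of $\pi$ along a segment of profiles through $y$. Hence $W(y)\subseteq K(p)$.

The map $w\mapsto(u_1\cdot w,\dots,u_{n-1}\cdot w)$ is injective on $W(y)$. Indeed, if $w\ne0$ were in its kernel, then $w$ or $-w$ would contradict Lemma 4.1. So $\dim W(y)\le n-1$.

Suppose also that $y_n=x_n$ and $i<n$. Then this map does not send $W_i(y)$ onto $\mathbb R^{n-1}$. Otherwise the coalition $\{1,\dots,n-1\}$ could deviate profitably to a profile close to $y$. In this case, therefore, $\dim W_i(y)\le n-2$.

*Step 2. We shrink the supports without changing the lottery.* Start from $y=x$, and replace $y_1$ by an action in its support. Since $x$ is jointly controlled, we still have $\pi(y)=p$.

Now treat $i=2,\dots,n$ in turn, as in the proof of Carathéodory's theorem. While the vectors $\pi(a,y_{-i})$, $a\in S_i(y)$, are affinely dependent, move $y_i$ along a dependence until one probability becomes zero. This preserves $\pi(y)$, and it stops with $|S_i(y)|=\dim W_i(y)+1$.

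By Step 1, the final supports have sizes at most $1,n-1,\dots,n-1,n$. Each pure profile gives one outcome, so $p$ has at most $n(n-1)^{n-2}$ outcomes in its support.

*Step 3. We improve the bound for three players.* Suppose that $n=3$ and that $p$ has at least five outcomes. The final supports of players 2 and 3 then form a $2\times3$ table, and $\dim W_3(y)=2$. By Step 1, $W_2(y)\subseteq W_3(y)$.

At most two cells of the table share an outcome. Hence some column contains two outcomes $\omega,\omega'$ that each occur only once in the table. Every vector $w\in W_3(y)$ is a combination of the three column lotteries, so it satisfies $w_\omega w_{\omega'}\ge0$. The difference of the two row lotteries belongs to $W_2(y)$ and satisfies $w_\omega w_{\omega'}<0$. This is a contradiction. ∎

### 4.2. Two actions per player

For the lower bounds we need a condition that survives perturbations. We write $F\lesssim G$ if $F\le\gamma G$ for some constant $\gamma>0$ that does not depend on the strategy profile. The constant may depend on the game. Given $u$ and $x$, the largest loss of a deviator at $y$ is

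$$
\ell(y)=\max\big(\{0\}\cup\{u_i\cdot(\pi(x)-\pi(y)):y_i\ne x_i\}\big).
$$

**Lemma 4.2.** *If $\|\pi(y)-\pi(x)\|\lesssim\ell(y)$ for all $y$, then $x$ is a super strong Nash equilibrium for every utility profile close enough to $u$.*

**Proof.** Use the Euclidean norm, let $\gamma$ be the constant in the hypothesis, and suppose that $\|u_i'-u_i\|<1/\gamma$ for all $i$. If $\pi(y)=\pi(x)$, nobody gains. Otherwise some deviator loses at least $\|\pi(y)-\pi(x)\|/\gamma$ under $u$, and so she strictly loses under $u'$. ∎

**Proposition 4.1.** *We have $f(n)\ge2^{n-1}$. In particular, $f(2)=2$ and $f(3)=4$.*

**Proof.** Each player chooses a sign $a_i=\pm1$, and the outcome is the unordered pair $\{a,-a\}$. For $n=3$ this is the game form of (1). Let $x$ be the uniform profile, which uses all $2^{n-1}$ outcomes. Give player $k$ the utility

$$
a_k\Big(\sum_{j>k}a_j-\sum_{j<k}a_j\Big)+\varepsilon\sum_{i<j}a_ia_j,
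$$

where $\varepsilon>0$ is chosen below. This depends only on the outcome.

For a profile $y$, let $\xi_i$ be the mean of $a_i$, and put $\mu(\xi)=(\xi_i\xi_j)_{i<j}$. The probability of $\{a,-a\}$ is $2^{1-n}\sum_{|T|\text{ even}}\prod_{i\in T}a_i\xi_i$. Therefore

$$
\|\pi(y)-\pi(x)\|\lesssim\|\mu(\xi)\|_\infty.\tag{4}
$$

The payoff of player $k$ is $Q_k(\mu)+\varepsilon e(\mu)$, evaluated at $\mu=\mu(\xi)$, where

$$
Q_k(\mu)=\sum_{j>k}\mu_{kj}-\sum_{j<k}\mu_{jk},\qquad e(\mu)=\sum_{i<j}\mu_{ij}.
$$

All payoffs vanish at $x$, and $\sum_kQ_k=0$. Let $\mathcal M$ be the closure of $\{\mu(\xi):\xi\in\mathbb R^n,\ \|\mu(\xi)\|_\infty=1\}$. This set is compact.

*Step 1. We show that $e<0$ at every point of $\mathcal M$ where all the $Q_k$ vanish.* Write such a point as $\mu=\lim_r\mu(\xi^r)$, with $\|\mu(\xi^r)\|_\infty=1$.

Suppose that $|\xi_i^r|\to\infty$ along a subsequence. Then all the other coordinates tend to zero, so $\mu$ is supported on pairs containing $i$. For $k\ne i$, the number $Q_k(\mu)$ is, up to sign, the coordinate of the pair $\{i,k\}$. Thus $\mu=0$, which is impossible.

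So the sequence is bounded, and $\mu=\mu(\xi)$ for some $\xi$ with at least two nonzero coordinates. If $k<l$ are consecutive elements of the support of $\xi$, then

$$
0=Q_k/\xi_k-Q_l/\xi_l=\xi_k+\xi_l.
$$

The nonzero coordinates thus have equal modulus and alternate in sign. It follows that $2e(\mu)=(\sum_i\xi_i)^2-\sum_i\xi_i^2<0$.

*Step 2. We choose $\varepsilon$.* We have $\min_kQ_k\le0$, with equality only if all the $Q_k$ vanish. By Step 1, $\min_kQ_k$ is negative on the compact set $\mathcal M\cap\{e\ge0\}$. Hence, for small $\varepsilon>0$, the function $\min_kQ_k+\varepsilon e$ is negative on all of $\mathcal M$. By compactness and homogeneity there is $c>0$ such that

$$
\min_kQ_k(\mu(\xi))+\varepsilon e(\mu(\xi))\le-c\|\mu(\xi)\|_\infty\quad\text{for all }\xi.
$$

If $\xi\ne0$, the minimum is attained at a deviator, because $Q_k=0$ whenever $\xi_k=0$. By (4), Lemma 4.2 applies. The values of $f(2)$ and $f(3)$ now follow from Theorem 4.1. ∎

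## 5. Setting with many players

We now show that Theorem 4.1 gives the correct leading term of $\log f(n)$. The construction has three ingredients:

- zero-sum transfers that cannot all vanish in expectation when many players deviate;
- a summary of the actions, with many possible values, whose distribution changes only when many players deviate;
- a secret random key, which converts the transfers into probabilities of winning a prize.

For $z\in\mathbb R^m$, let $e_d(z)$ be the elementary symmetric polynomial of degree $d$, and let $P_d(z)$ be the product of the $d$ largest among $|z_1|,\dots,|z_m|$. The next lemma is a quantitative form of a classical fact about consecutive zero coefficients of real-rooted polynomials. It is proved in Appendix A.

**Lemma 5.1.** *Let $1\le d<m$. On every bounded subset of $\mathbb R^m$ we have $P_{d+1}(z)\le\gamma\,(|e_d(z)|+|e_{d+1}(z)|)$ for some constant $\gamma$.*

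Fix a prime $q$, put $D=8q+4$, and let $m\ge D$. A *block* consists of players $1,\dots,m$, each with action set $\mathbb F_q=\{0,\dots,q-1\}$. For a mixed profile $y$ of the block, let

$$
\delta_i=\max_a|y_i(a)-1/q|\le1,\qquad\delta=(\delta_1,\dots,\delta_m).
$$

If $F$ is a function of the actions, $F(y)$ denotes its expectation.

**Lemma 5.2.** *There are functions $U_1,\dots,U_m:\mathbb F_q^m\to\mathbb Z$, with $|U_i|\le m^{4m}$, such that:*

1. *$\sum_iU_i=0$ at every action profile;*
2. *$U_i(y)=0$ whenever $y_i$ is uniform;*
3. *$P_D(\delta)\lesssim\max_i|U_i(y)|$.*

**Proof.** Put $d=4q+1$, so that $D=2(d+1)$.

*Step 1. We construct tests for a single player.* By Bertrand's postulate there is a prime $r$ with $2q<r<4q$. For $1\le j\le2q$ and $0\le a<q$, let $B_{ja}\in\{0,\dots,r-1\}$ be the residue of $j^a$ modulo $r$. Any $q$ rows of $B$ form an invertible Vandermonde matrix modulo $r$, so they are independent over $\mathbb R$. Hence there is $c>0$ such that, for every $\xi\in\mathbb R^q$, at most $q-1$ rows satisfy $|B_j\cdot\xi|<c\|\xi\|_\infty$.

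Define

$$
\varphi_j(a)=qB_{ja}-\sum_bB_{jb}.
$$

These functions are integer valued, are bounded by $4q^2$ in modulus, and have mean zero under the uniform strategy. We have $\varphi_j(y_i)=qB_j\cdot(y_i-\mathbf 1/q)$. So, for each player $i$, at least $q+1$ of the $2q$ indices $j$ satisfy

$$
|\varphi_j(y_i)|\ge c\,\delta_i.\tag{5}
$$

*Step 2. We construct $4q$ tests for the whole block.* For $1\le j\le2q$ define

$$
\sigma_j(a)=e_d\big(\varphi_j(a_1),\dots,\varphi_j(a_m)\big),\qquad
\sigma_{2q+j}(a)=e_{d+1}\big(\varphi_j(a_1),\dots,\varphi_j(a_m)\big).
$$

By independence, their expectations are $e_d(z^j)$ and $e_{d+1}(z^j)$, where $z^j=(\varphi_j(y_i))_{i\le m}$.

Consider $D$ players with the largest values of $\delta_i$. By double counting, some $j$ satisfies (5) for at least $D/2=d+1$ of them. Since all $\delta_i\le1$, this gives $P_{d+1}(z^j)\ge c^{d+1}P_D(\delta)$. By Lemma 5.1,

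$$
P_D(\delta)\lesssim\max_{1\le k\le4q}|\sigma_k(y)|.\tag{6}
$$

*Step 3. We encode the tests as transfers.* Expand $\sigma_k=\sum_T\sigma_{k,T}$. Here $T$ runs over the sets of players of the appropriate size, $d$ or $d+1$, and $\sigma_{k,T}=\prod_{i\in T}\varphi_j(a_i)$ for the appropriate $j$. Let $T'$ consist of the $4q+1$ smallest elements of $T$. For $i\in T'$, let $c_{k,T,i}$ be the coefficient of $X^k$ in

$$
m!\prod_{i'\in T'\setminus\{i\}}\frac{X-i'}{i-i'}.
$$

The denominator divides $(i-1)!\,(m-i)!$, and hence divides $m!$. So $c_{k,T,i}$ is an integer, of modulus at most $m!\,(m+1)^{4q}$. For $0\le l\le4q$, Lagrange interpolation of $X^l$ gives

$$
\sum_{i\in T'}i^l\,c_{k,T,i}=\begin{cases}m!&\text{if }l=k,\\0&\text{otherwise.}\end{cases}\tag{7}
$$

Define

$$
U_i=\sum_{k=1}^{4q}\ \sum_{T:\,i\in T'}c_{k,T,i}\,\sigma_{k,T}.
$$

Equation (7) with $l=0$ gives property 1. Every term of $U_i$ contains a factor $\varphi_j(a_i)$, which gives property 2. For $1\le l\le4q$, equation (7) gives $\sum_ii^lU_i=m!\,\sigma_l$, so property 3 follows from (6). Finally,

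$$
|U_i|\le(4q\,2^m)\cdot m!\cdot(m+1)^{4q}\cdot(4q^2)^{d+1},
$$

and each of these four factors is at most $m^m$, because $m\ge8q+4$. ∎

The second ingredient is the linear extractor of [5], together with an estimate valid for all product distributions.

**Lemma 5.3.** *There is a surjective linear map $H:\mathbb F_q^m\to\mathbb F_q^\kappa$, with $q^\kappa\ge q^{m-D}2^{-m}$, such that*

$$
\max_{v}\big|\Pr\nolimits_y[Ha=v]-q^{-\kappa}\big|\lesssim P_D(\delta).
$$

**Proof.** We use the Gilbert–Varshamov argument. Take a subspace of $\mathbb F_q^m$ that is maximal among those whose nonzero vectors all have at least $D$ nonzero coordinates. By maximality, every vector is within Hamming distance $D-1$ of this subspace. A ball of that radius has at most $2^mq^D$ points. So the dimension $\kappa$ of the subspace satisfies $q^\kappa\ge q^{m-D}2^{-m}$. Let the rows of $H$ be a basis of it.

Let $\zeta$ be a primitive complex $q$-th root of unity. For $0\ne\chi\in\mathbb F_q^\kappa$ and $b=H^{t}\chi$, independence gives

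$$
\mathbb E_y\,\zeta^{\chi\cdot Ha}=\prod_i\mathbb E_{y_i}\,\zeta^{b_ia_i}.
$$

Every factor has modulus at most $1$. A factor with $b_i\ne0$ has modulus at most $q\delta_i$, and there are at least $D$ such factors. So the product has modulus at most $q^DP_D(\delta)$. Fourier inversion completes the proof. ∎

We can now prove the lower bound.

**Theorem 5.1.** *There is a constant $c>0$ such that $f(n)\ge(cn/\log^3n)^n$ for all large $n$. Consequently, $f(n)=n^{(1-o(1))n}$.*

**Proof.** Let $m=\lfloor n/\log^2n\rfloor$, and choose a prime $q$ with $m/(2\log n)\le q\le m/\log n$. For large $n$ we have $D=8q+4\le m$. Put

$$
\Lambda=m^{4m},\qquad R=\lceil\log_2(n\Lambda)\rceil=O(n/\log n),\qquad s=\lfloor(n-2R-2)/m\rfloor.
$$

*Step 1. We define the game form.* There are $s$ blocks, with action profiles $a^1,\dots,a^s$. Let $I$ be the set of their $sm$ members. Each $i\in I$ has the function $U_i$ of Lemma 5.2, evaluated on her own block.

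There are also $R+1$ pairs of *coin players*, numbered $0,\dots,R$. Each coin player chooses a sign, and $z_t$ is the product of the two signs in pair $t$. Any remaining players have a single action. We call $(z_1,\dots,z_R)$ the *key*.

- If $z_0=-1$, there is an *audit*. The outcome is the list $(z_1,\dots,z_R,Ha^1,\dots,Ha^s)$.
- If $z_0=1$, there is a *prize draw*. For each value of $(a^1,\dots,a^s)$, fix in advance disjoint subsets of $\{\pm1\}^R$, one of size $\Lambda+U_i$ for each $i\in I$. The outcome is "$i$ wins" if the key lies in the subset of $i$, and "nobody wins" if it lies in none of them.

The subsets exist because their sizes are nonnegative integers with sum $|I|\Lambda\le2^R$.

*Step 2. We define the utilities.* The members of pair $0$ receive $z_0$ and $-z_0$. For $t\ge1$, the members of pair $t$ receive $z_t$ and $-z_t$ in an audit, and $0$ in a prize draw. Player $i\in I$ receives $1$ if she wins and $0$ otherwise. The remaining players receive $0$. All these utilities are functions of the outcome.

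Let $x$ be the uniform profile. For any profile $y$, put

$$
\theta_t=\mathbb E_y\,z_t,\qquad\theta=\max_{0\le t\le R}|\theta_t|,\qquad\eta=\max_{i\in I}|U_i(y)|.
$$

*Step 3. We show that $\theta\le4\ell(y)$.* All coin players have payoff zero at $x$. If $\theta_t\ne0$, then both members of pair $t$ deviate. One of them loses $|\theta_0|$ if $t=0$, and $|\theta_t|(1-\theta_0)/2$ if $t\ge1$. If $|\theta_0|\ge1/2$, then $\ell(y)\ge1/2$ and the claim holds. Otherwise $(1-\theta_0)/2\ge1/4$, and the claim holds again.

*Step 4. We show that $\eta\lesssim\ell(y)$.* Obtain $y'$ from $y$ by making all coin players uniform. The variables $z_t$ are independent of each other and of the blocks. Hence

$$
\|\pi(y)-\pi(y')\|\lesssim\theta.\tag{8}
$$

Under $y'$, player $i\in I$ wins with probability $(\Lambda+U_i(y))/2^{R+1}$. Under $x$ she wins with probability $\Lambda/2^{R+1}$.

Suppose that $\eta>0$. Since the $U_i$ sum to zero, some $i\in I$ has $U_i(y)\le-\eta/|I|$. By property 2 of Lemma 5.2, this player is a deviator. She loses at least $\eta/(|I|2^{R+1})$ at $y'$. By (8), we get $\eta\lesssim\ell(y)+\theta$, and Step 3 gives the claim.

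*Step 5. We verify the hypothesis of Lemma 4.2.* Compare $y'$ with $x$. The winning probabilities differ by at most $\eta$, and the probability that nobody wins is the same. Under both profiles, an audit has probability $1/2$, the key is uniform, and $z_0$, the key and $Ha^1,\dots,Ha^s$ are mutually independent. By Lemma 5.3 and property 3 of Lemma 5.2, the distribution of each $Ha^j$ differs from the uniform one by $\lesssim\eta$. Therefore $\|\pi(y')-\pi(x)\|\lesssim\eta$. Together with (8), this gives

$$
\|\pi(y)-\pi(x)\|\lesssim\theta+\eta\lesssim\ell(y).
$$

So $x$ is a super strong Nash equilibrium on a nonempty open set of utility profiles.

*Step 6. We count the outcomes.* Under $x$, at least $q^{\kappa s}$ outcomes have positive probability. We have

$$
sm=n-O(n/\log n),\qquad D/m=O(1/\log n),\qquad \log q=\log n-3\log\log n+O(1).
$$

Hence

$$
\log f(n)\ge sm\big((1-D/m)\log q-\log2\big)\ge n\log n-3n\log\log n-O(n).
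$$

This is the stated bound. The last assertion follows from Theorem 4.1. ∎

## 6. Concluding remarks

When the utilities of outcomes are generic, the players in a strong Nash equilibrium can randomize only through a jointly controlled lottery. Preferences select from a finite list of lotteries, but they do not adjust the probabilities. In deterministic game forms these lotteries can have $n^{(1-o(1))n}$ outcomes, and no more. Our upper bounds concern strong equilibria and our constructions give super strong ones, so all the estimates hold for both concepts.

The independence of deviations is essential for this growth. For generic utilities, the payoff vectors of any $n+1$ outcomes are affinely independent. A grand coalition able to correlate its actions could therefore improve on every lottery with more than $n$ outcomes.

Two questions remain open. The first is the exact value of $f(n)$ for $n\ge4$: we know that $8\le f(4)\le36$, and we do not know whether the factor $\log^3n$ in Theorem 5.1 can be removed. The second is whether Theorem 3.1, whose proof uses coalitions of all sizes, holds with coalitions of bounded size. By [4], size two suffices when every cell is a different outcome.

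## Appendix A. Proof of Lemma 5.1

Consider the polynomials

$$
F_\alpha(X)=\prod_{i\le d}(X+\alpha_i)\prod_{i>d}(1+\alpha_iX),\qquad\alpha\in[-1,1]^m,\quad|\alpha_d|=1.
$$

Each has degree at least $d$, has only real roots, and vanishes at $0$ to order at most $d-1$.

We claim that the coefficients of $X^d$ and $X^{d+1}$ cannot both vanish. If they did, the nonzero polynomial $F_\alpha^{(d)}$ would have a multiple root at $0$. By Rolle's theorem and a count of roots, the derivative of a nonconstant real-rooted polynomial is real-rooted, and each of its multiple roots is a root of the polynomial itself, with multiplicity larger by one. Applying this $d$ times, $F_\alpha$ would vanish at $0$ to order at least $d+2$, a contradiction. The set of parameters is compact, so the moduli of the two coefficients have sum at least some $c=c(m,d)>0$.

Now order the coordinates of $z$ so that $|z_1|\ge\dots\ge|z_m|$. We may assume that $z_{d+1}\ne0$, since otherwise $P_{d+1}(z)=0$. Put $\alpha_i=|z_d|/z_i$ for $i\le d$, and $\alpha_i=z_i/|z_d|$ for $i>d$. Then

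$$
F_\alpha(X)=\frac{|z_d|^d}{z_1\cdots z_d}\prod_{i=1}^m\Big(1+\frac{z_i}{|z_d|}X\Big),
$$

and therefore

$$
\frac{|e_d(z)|}{P_d(z)}+\frac{|e_{d+1}(z)|}{|z_d|\,P_d(z)}\ge c.
$$

It follows that

$$
|z_d|\,|e_d(z)|+|e_{d+1}(z)|\ge c\,|z_d|\,P_d(z)\ge c\,P_{d+1}(z).
$$

Since $|z_d|$ is bounded, the lemma follows. ∎
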